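# Limits on Least-squares Approximation in Associative Reinforcement Learning of Real-valued Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gullapalli proved that a version of his SRV algorithm learns the optimal real-valued actions for linearly independent inputs. For dependent inputs, he suggested convergence to a least-squares fit. We study how closely that fit can be approached when the number of trials may not depend on the number of inputs. We assume that inputs and weights lie in the unit ball, and that expected evaluations are concave on $[-1,1]$ with curvatures that differ by at most a factor $K$. Let $\rho_q$ be the best ratio to the least squared error that can be guaranteed with $q$ noisy evaluations per trial, up to an arbitrarily small additive term. We prove that $\rho_1=1+(K-1)^2/(4K)$, and that a projected and averaged SRV rule attains this ratio. Our main result is

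$$1+\frac{(K-1)^2}{8K+4}\;\le\;\inf_q\rho_q\;\le\;1+\frac{(K-1)^2}{8K}.$$

For large $K$, therefore, repeated evaluation can halve the ratio of the SRV rule, and can do no more. For quadratic evaluations we find the best ratio exactly for every $q$, and it tends to 1 geometrically.

## 1. Introduction

In associative reinforcement learning [3], a learner sees an input, chooses an action, and receives a noisy evaluation of that action. Gullapalli [9] studied real-valued actions generated by a linear unit with Gaussian exploration, the *stochastic real-valued* (SRV) unit. His original algorithm uses one evaluation per trial. The modified algorithm covered by his convergence theorem uses two.

That theorem assumes linearly independent inputs, so that some weight vector produces every optimal action. In Section 4 of [9], Gullapalli suggests that independence might be dropped, and that one might then prove convergence to the best approximation under a criterion such as least squares.

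The difficulty is that the learner never sees its error. It can estimate the slope of the evaluation, which is the error multiplied by an unknown curvature. It is natural to try to measure that curvature with further evaluations and divide it out. We show that this works for quadratic evaluations. For general concave evaluations whose curvatures differ by a large factor $K$, it reduces the approximation ratio from about $K/4$ to about $K/8$, and no finite number of evaluations per trial does better. The barrier persists with $k$ inputs and as many as $k^{1-\eta}$ trials, for any fixed $\eta>0$.

Several lines of work are related. Flaxman, Kalai and McMahan [7] and Saha et al. [11] compare a learner's total evaluation with that of the best fixed parameter. This is a different criterion from distance to the optimal actions. Akhavan et al. [1] compete with the unrestricted optimal action map, and show that sublinear regret can be impossible without continuity in the input. Amortila, Jiang and Szepesvári [2] determine optimal approximation ratios in another misspecified problem, off-policy value estimation.

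Closest in technique is the estimation of a population of parameters from $q$ observations of each member. Tian, Kong and Valiant [12] and Vinayak et al. [14] obtain additive errors of order $1/q$ for large populations of coins. Dhaene and Weidner [6] study the related bias in panel data. Those errors decrease as $q$ grows, and they do not determine a multiplicative ratio. We know of no earlier determination of the ratios studied here.

Some of our tools are classical. The constant $(K+1)^2/(4K)$ comes from Kantorovich's inequality and appears in Tukey's analysis of incorrect weights [13]. Lower bounds from priors with matching moments are due to Lepski, Nemirovski and Spokoiny [10]; see also Cai and Low [4]. For quadratic evaluations we use the polynomial of Chebyshev iteration [8]. The principal new steps are the construction of the barrier and the inequality showing that it is nearly attained.

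## 2. Associative reinforcement learning with dependent inputs

A *task* consists of a finite set $X$ of inputs in the unit ball of $\mathbb R^d$, a probability distribution on $X$, and an evaluation law for each input and action. On each trial an input $\mathbf x$ is drawn independently. The learner then tries $q$ actions $z\in\mathbb R$, which it may choose adaptively. Each receives a conditionally independent evaluation $r\in[0,1]$ with mean $M(z,\mathbf x)$. The learner may be told $X$ and its distribution.

Let $\beta(\mathbf x)$ be the optimal action. After $n$ trials the learner returns a vector $\hat{\boldsymbol\theta}$ in the unit ball. Define

$$\operatorname{err}(\boldsymbol\theta)=E\big(\boldsymbol\theta^{\mathsf T}\mathbf x-\beta(\mathbf x)\big)^2,\qquad \mathrm{OPT}=\min_{\|\boldsymbol\theta\|\le1}\operatorname{err}(\boldsymbol\theta).$$

We consider guarantees of the form

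$$E\,\operatorname{err}(\hat{\boldsymbol\theta})\le\rho\cdot\mathrm{OPT}+\epsilon. \tag{1}$$

Fix $d\ge1$ and $K>1$. A ratio $\rho\ge1$ is *achievable with $q$ evaluations* if, for every $\epsilon>0$, some $n$ and some learner satisfy (1) on all tasks that meet the assumptions below. In particular, $n$ may not depend on $|X|$. Let $\rho_q$ be the infimum of the achievable ratios. It is nonincreasing in $q$. All our results hold for every $d$.

## 3. The SRV algorithm and its limits

### Assumptions

Put $b=1/12$. This constant only fixes the scale of the evaluations. Primes on $M$ denote derivatives in $z$.

**B1** For each input, $M'(\cdot,\mathbf x)$ is $b$-Lipschitz on $\mathbb R$ and has the sign of $\beta(\mathbf x)-z$, where $\beta(\mathbf x)\in[-1,1]$.

**B2** The function $G_{\mathbf x}(z)=-M'(z,\mathbf x)/b$ satisfies

$$\frac1K\le\frac{G_{\mathbf x}(z)-G_{\mathbf x}(z')}{z-z'}\le1\qquad(-1\le z'<z\le1). \tag{2}$$

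These are quantitative forms of assumptions A3 and A4 of [9], with the bound on the second derivative read as a Lipschitz condition. Assumption A5 holds because evaluations are bounded. We assume neither linear independence nor any regularity in $\mathbf x$.

We use the SRV update with a fixed width $\sigma=n^{-1/4}$ and a projection onto the unit ball. Starting from $\boldsymbol\theta_1=0$, let

$$\mu_t=\boldsymbol\theta_t^{\mathsf T}\mathbf x_t,\qquad z_t\sim N(\mu_t,\sigma^2),\qquad
\boldsymbol\theta_{t+1}=\operatorname{Proj}\big(\boldsymbol\theta_t+\sigma(r_t-\hat r_t)(z_t-\mu_t)\mathbf x_t\big). \tag{3}$$

The baseline $\hat r_t$ is any number in $[0,1]$ chosen before $z_t$ is drawn. The output is the average of $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n$.

**Theorem 1** Under B1 and B2,

$$\rho_1=1+\frac{(K-1)^2}{4K}.$$

Rule (3) satisfies (1) with $\rho=\rho_1$ and $\epsilon=28Kn^{-1/4}$.

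Thus no learner with one evaluation per trial has a better ratio than the SRV rule. The next two theorems are our main results. They show how much further evaluations can help.

**Theorem 2** Let $1\le\rho<1+(K-1)^2/(8K+4)$. There is a constant $c=c(K,\rho)>0$ with the following property. For every $q\ge1$, every $\eta\in(0,1)$ and all sufficiently large $k$, any learner that uses at most $k^{1-\eta}$ trials with $q$ evaluations each has

$$E\,\operatorname{err}(\hat{\boldsymbol\theta})>\rho\cdot\mathrm{OPT}+c(\eta/q)^2$$

on some task satisfying B1 and B2. The task has $k$ equally likely inputs and binary evaluations. In particular, for every $q$,

$$\rho_q\ge1+\frac{(K-1)^2}{8K+4}.$$

**Theorem 3** Assume B1 and B2.

(a) Every $\rho>1+(K-1)^2/(8K)$ is achievable with a finite number of evaluations that depends only on $K$ and $\rho$.

(b) There is an absolute constant $C$ such that, for every $q$, some learner satisfies (1) with $\rho=1$ and $\epsilon=CK^2/q^2$. It uses $q$ evaluations per trial, and a number of trials that depends only on $d,K,q$.

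The thresholds in Theorems 2 and 3(a) differ by $(K-1)^2/(8K(2K+1))$, which is less than $1/16$ for all $K$. Part (b) shows that the dependence on $q$ of the additive term in Theorem 2 cannot be improved.

Finally, call a task *quadratic* if each $M(\cdot,\mathbf x)$ is a quadratic polynomial on $[-1,1]$. Let $T_q$ be the Chebyshev polynomial of degree $q$.

**Theorem 4** Among quadratic tasks satisfying B1 and B2, the best ratio achievable with $q$ evaluations is exactly

$$\frac{T^2}{T^2-1},\qquad T=T_q\!\left(\frac{K+1}{K-1}\right).$$

It is attained by a projected stochastic gradient rule with $\epsilon=O_{K,q}(n^{-1/2})$.

The proofs are in the Appendix.

## 4. Discussion

1. Theorem 2 does not rule out convergence to the least-squares fit on a fixed finite input set, where each optimal action can eventually be learned separately. It shows that such convergence cannot be uniform over input sets. For fixed $q$, reaching a ratio below the barrier with additive error $\epsilon$ takes more than $k^{1-O(\sqrt\epsilon)}$ trials on large input sets.

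2. When $\mathrm{OPT}=0$, Theorem 1 gives a rate that depends on neither $k$ nor $d$. In this case linear independence is indeed unnecessary.

3. Theorems 2 and 4 differ sharply. For $K=100$, one evaluation gives a ratio of about $25.5$ in both classes. Ten evaluations reduce it to about $1.08$ on quadratic tasks. On general tasks the infimum over all $q$ lies between $13.19$ and $13.26$. The hard tasks have curvature that changes abruptly with the action, which B1 and B2 permit.

4. For general tasks we have not determined $\rho_q$ exactly when $q\ge2$. Theorem 3 uses compactness and a partition of the input space, so it gives no efficient algorithm. The rules in Theorems 1 and 4 are explicit.

## 5. Two hard tasks

Let $\mathcal G$ be the set of functions on $[-1,1]$ that satisfy (2) and have a zero $\beta(G)$ there. For a distribution $P$ on $\mathcal G$, let $m(P)$ and $s(P)$ be the mean and standard deviation of $\beta(G)$. Write $P\equiv_qP'$ if

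$$E_P\prod_{i=1}^lG(z_i)=E_{P'}\prod_{i=1}^lG(z_i)\qquad\text{for all }l\le q\text{ and }z_i\in[-1,1].$$

We abbreviate $m(P),s(P),m(P'),s(P')$ to $m,s,m',s'$.

Each hard task assigns functions drawn from $P$, or from $P'$, to a large set of nearly equal inputs. A linear unit is nearly constant on these inputs, so its best output is about $m$, with error $s^2$. If $P\equiv_qP'$, the learner cannot tell which distribution was used. We therefore seek pairs for which $|m-m'|/(s+s')$ is large.

### A. Task 1: unknown curvature

Put $\chi(a)=(K+1-2Ka)/(K-1)$. Let $a_0,\dots,a_q\in[1/K,1]$ be the points where $T_q(\chi(a))=\pm1$. Let $\ell_0,\dots,\ell_q$ be the Lagrange coefficients for extrapolation to zero, so that $p(0)=\sum_j\ell_jp(a_j)$ whenever $\deg p\le q$.

Under $P$, choose $j$ with probability proportional to $|\ell_j|$ and set

$$G(z)=a_j\big(z-\tfrac12\operatorname{sgn}\ell_j\big).$$

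Under $P'$, reverse the sign of the zero.

### B. Task 2: unknown tilt

Let $\bar t$ denote $t$ clipped to $[-1,1]$, and put $\varphi(t)=t+(K-1)\bar t$. For a small $h>0$, define

$$G_t(z)=h\varphi^{-1}(z/h)-ht. \tag{4}$$

Its zero is $h\varphi(t)$. On $[-1,1]$, the corresponding evaluations differ from one another only by a linear function of the action.

Let $A=2K+1$. Let $\nu$ put mass $A/(A+1)$ at $1$ and mass $1/(A+1)$ at $-A$. Under $\nu$, the variable $t$ has mean zero, so $t$ and $-t$ have the same first two moments. However,

$$E\varphi(t)=\frac{K(K-1)}{K+1},\qquad
\operatorname{Var}\varphi(t)=\frac{4K^2(2K+1)}{(K+1)^2},\qquad
\frac{(E\varphi(t))^2}{\operatorname{Var}\varphi(t)}=\frac{(K-1)^2}{8K+4}. \tag{5}$$

We cancel the higher odd moments by adding rare large values of $t$, which change (5) arbitrarily little. The distributions $P$ and $P'$ are then the laws of $G_t$ and $G_{-t}$.

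## 6. Conclusion

Under B1 and B2, and with a number of trials independent of the input set, the SRV rule has the best least-squares ratio possible with one evaluation per trial. Further evaluations remove the excess error on quadratic tasks in the limit. On general tasks with large $K$, they can remove about half of it and no more. The exact ratio for two evaluations, the number used by Gullapalli's modified algorithm, remains open.

## Appendix

### Proofs

We begin with an observation and six lemmas. The set $\mathcal G$ is compact in the uniform norm, its members satisfy $|G|\le2$, and $\beta(G)$ is continuous on it.

**Observation** Let $G\in\mathcal G$ have its zero in $(-1,1)$. Define

$$M_G(0)=\tfrac12,\qquad M_G'(z)=-b\,G(\bar z)\,e^{-|z-\bar z|/2}.$$

Then $|M_G-\frac12|\le6b=\frac12$, and $M_G$ satisfies B1 and B2. For each $z$, the value $M_G(z)$ is a constant plus an integral of $G$ against a fixed finite signed measure.

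**Lemma 1** Let $P\equiv_{qj}P'$ have finite supports, with all zeros in $(-1,1)$, and let $\rho\ge1$. Suppose that, for infinitely many $k$, some learner satisfies (1) on all tasks with $k$ equally likely inputs and binary evaluations whose means are $M_G$, with $G$ in either support. Suppose it uses $q$ evaluations in each of $n$ trials, where $n^{j+1}/k^j\to0$. Then

$$|m-m'|\le\sqrt{(\rho-1)s^2+\epsilon}+\sqrt{(\rho-1)s'^2+\epsilon}.$$

*Proof:* Take the inputs $(1-i/k^2)\mathbf e_1$ for $1\le i\le k$. Assign them independent functions $G_i$, all drawn from $P$ or all from $P'$. The probability that some input occurs more than $j$ times is at most $n^{j+1}/k^j$.

Condition on an input sequence in which this does not happen, and on the learner's random seed. A string of binary evaluations then determines all the actions. Its probability is a product of factors $M_{G_i}(z)$ or $1-M_{G_i}(z)$, with at most $qj$ factors for each $i$. By independence and the Observation, the expectation of this product is the same under $P$ and $P'$. Hence the two laws of $u=\hat{\boldsymbol\theta}^{\mathsf T}\mathbf e_1\in[-1,1]$ differ by $o(1)$ in total variation.

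Under $P$, the first two empirical moments of the $\beta(G_i)$ converge to their expectations. Therefore

$$E\,\operatorname{err}(\hat{\boldsymbol\theta})=E(u-m)^2+s^2+o(1),\qquad E\,\mathrm{OPT}\le s^2+o(1).$$

So (1) gives $E(u-m)^2\le(\rho-1)s^2+\epsilon+o(1)$. The same holds under $P'$ with $m'$ and $s'$. The triangle inequality in $L^2$ completes the proof. □

**Lemma 2** Let $A$ and $\nu$ be as in Task 2. For every $\tau>0$ there is a $B$ such that, for every $L\ge1$, some finitely supported distribution $\nu_L$ on $[-LB,LB]$ has vanishing odd moments up to order $2L+1$ and satisfies

$$\int(1+t^2)\,d|\nu_L-\nu|\le\tau.$$

*Proof:* Take $B\ge4A$, and define

$$F(y)=\Big(1-\frac{4y}{B^2}\Big)\prod_{j=1}^L\Big(1-\frac{y}{j^2B^2}\Big),\qquad \Omega(y)=(y-1)(y-A^2)F(y).$$

The polynomial $\Omega$ has the $L+3$ simple roots $u^2$, where $u\in\{1,A,B/2,B,2B,\dots,LB\}$. By Lagrange interpolation,

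$$\sum_u\frac{u^{2l}}{\Omega'(u^2)}=0\qquad(0\le l\le L).$$

Place mass $w_u=1/(u|\Omega'(u^2)|)$ at the point $-u\operatorname{sgn}\Omega'(u^2)$. The odd moments of this measure vanish up to order $2L+1$.

For $0\le y\le A^2$ we have $1-6A^2/B^2\le F(y)\le1$. The first two atoms therefore lie at $1$ and $-A$. Their masses are

$$\frac1{(A^2-1)F(1)}\quad\text{and}\quad\frac1{A(A^2-1)F(A^2)},$$

which tend to $1/(A^2-1)$ and $1/(A(A^2-1))$ as $B\to\infty$, uniformly in $L$.

The other roots satisfy $(u^2-1)(u^2-A^2)\ge u^4/2$. For $u=B/2$,

$$|F'(u^2)|=u^{-2}\prod_{j=1}^L\Big(1-\frac1{4j^2}\Big)\ge\frac1{2u^2}.$$

For $u=jB$,

$$|F'(u^2)|=\frac{4j^2-1}{u^2}\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|
=\frac{4j^2-1}{u^2}\cdot\frac{(L-j)!\,(L+j)!}{2(L!)^2}\ge\frac{j^2}{u^2}.$$

Consequently

$$\sum_{u\ge B/2}w_uu^2\le\frac8B+\sum_{j\ge1}\frac2{j^3B}\le\frac{11}B.$$

Normalize the measure and take $B$ large. □

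**Lemma 3** Suppose that trial $t$ produces a number $Y_t$ with $EY_t^2\le\Gamma^2$. Suppose that its conditional mean, given the past and $\mathbf x_t$, is within $\delta$ of $w_t(\boldsymbol\theta_t^{\mathsf T}\mathbf x_t-\beta(\mathbf x_t))$, where $w_t\in[w_0,\kappa w_0]$ and $w_0>0$. Let

$$\boldsymbol\theta_1=0,\qquad\boldsymbol\theta_{t+1}=\operatorname{Proj}\Big(\boldsymbol\theta_t-\frac{Y_t\mathbf x_t}{\Gamma\sqrt n}\Big).$$

Then the average iterate satisfies (1) with

$$\rho=\frac{(\kappa+1)^2}{4\kappa},\qquad\epsilon=\frac2{w_0}\Big(\frac\Gamma{\sqrt n}+2\delta\Big).$$

*Proof:* Let $\boldsymbol\theta^*$ attain OPT. Let $e_t$ and $e_t^*$ be the signed errors of $\boldsymbol\theta_t$ and $\boldsymbol\theta^*$ on $\mathbf x_t$. Expanding $\|\boldsymbol\theta_{t+1}-\boldsymbol\theta^*\|^2$ and summing, as in [15], gives $\sum_tE\,Y_t(e_t-e_t^*)\le\Gamma\sqrt n$. Since $|e_t-e_t^*|\le2$,

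$$\frac1n\sum_tE\,w_te_t(e_t-e_t^*)\le\frac\Gamma{\sqrt n}+2\delta.$$

Put $\lambda=(\kappa+1)/\kappa\le2$. For $w\in[1,\kappa]$, the quadratic form $(\lambda w-1)e^2-\lambda wee^*+\rho e^{*2}$ has discriminant $\lambda^2(w-1)(w-\kappa)\le0$, so it is nonnegative. Hence

$$e_t^2\le\rho e_t^{*2}+\lambda(w_t/w_0)e_t(e_t-e_t^*).$$

Average over $t$ and use the convexity of err. □

**Lemma 4** Let $\gamma,\delta\ge0$. Suppose that $|m-m'|\le\gamma(s+s')+2\delta$ whenever $P\equiv_qP'$. Then, for every $\epsilon>0$, there are an $n$ and a learner with $q$ evaluations per trial such that, on all tasks,

$$E\,\operatorname{err}(\hat{\boldsymbol\theta})\le\mathrm{OPT}+(\gamma\sqrt{\mathrm{OPT}}+\delta)^2+\epsilon.$$

*Proof:* Put $N_G(z)=b\int_0^zG$, so that $N_{G_{\mathbf x}}(z)=M(0,\mathbf x)-M(z,\mathbf x)$. Consider the countably many statistics $E_P\prod_{i=1}^lN_G(z_i)$, with $l\le q$ and rational $z_i\in[-1,1]$. If they all agree for $P$ and $P'$, then $P\equiv_qP'$, by continuity and differentiation in each $z_i$.

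These statistics, and also $m$ and $s$, are continuous on the weakly compact space of distributions on $\mathcal G$. Fix $\zeta>0$. By compactness, there are a finite list of the statistics and a $\tau>0$ such that agreement of the list to within $2\tau$ implies

$$|m-m'|\le\gamma(s+s')+2\delta+2\zeta. \tag{6}$$

One evaluation gives a bounded unbiased estimate of $N_{G_{\mathbf x}}(z)$: toss a fair coin, and return either twice the evaluation of $0$ or minus twice the evaluation of $z$. By multiplying such estimates, one trial gives a bounded unbiased estimate of any one product in the list.

Partition the unit ball into $J$ cells of diameter at most $\zeta$. Let $P_C$ be the conditional law of $G_{\mathbf x}$ in cell $C$. Call a cell *heavy* if its probability is at least $\zeta/J$. On each trial, estimate a randomly chosen member of the list. For an $n$ that does not depend on the task, with probability at least $1-\zeta$ every listed statistic of every heavy cell is estimated to within $\tau$. Assume that this event occurs. Its failure adds at most $4\zeta$ to the expected error.

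For a heavy cell, consider all $P$ whose listed statistics are within $\tau$ of the estimates. By (6), the closed intervals with centers $m(P)$ and radii $\gamma s(P)+\delta+\zeta$ intersect pairwise. They therefore have a common point. Clip it to $[-1,1]$ and call it $f(C)$. On the other cells put $f(C)=0$.

Let $g(C)=m(P_C)$ and $V=E\,s(P_C)^2$. In the $L^2$ norm over cells,

$$\|f-g\|\le\gamma\sqrt V+\delta+\zeta+2\sqrt\zeta. \tag{7}$$

Replace each input by a representative of its cell. This changes every value of err by at most $4\zeta$. The linear functions now form a compact convex set of functions of the cell, and the error of such a function $p$ is $\|p-g\|^2+V$. In particular, $V\le\mathrm{OPT}+4\zeta$.

The learner returns the projection $p$ of $f$ onto this set. For any other member $p^*$, we have $\langle p^*-p,p-f\rangle\ge0$, and so

$$\|p^*-g\|^2-\|p-g\|^2\ge\|p^*-p\|^2+2\langle p^*-p,f-g\rangle\ge-\|f-g\|^2.$$

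The error of the output is thus at most $\mathrm{OPT}+\|f-g\|^2+8\zeta$. Apply (7) and take $\zeta$ small. The choice is uniform because $\mathrm{OPT}\le1$. □

For the next two lemmas, put $\gamma_*=(K-1)/\sqrt{8K}$.

**Lemma 5** Let $\phi:\mathbb R\to\mathbb R$ have all its difference quotients in $[1,K]$. Let $t$ and $t'$ be random variables with equal means and with variances at most $v$. Define $S,S'\ge0$ by

$$S^2=\operatorname{Var}\phi(t)+v-\operatorname{Var}t,\qquad S'^2=\operatorname{Var}\phi(t')+v-\operatorname{Var}t'.$$

Then $E\phi(t)-E\phi(t')\le\gamma_*(S+S')$.

*Proof:* The case $v=0$ is trivial. By translation and scaling, assume that the means are zero and $v=1$. Write $\phi(t)=t+(K-1)\psi(t)$, where $\psi$ is nondecreasing and 1-Lipschitz. Put $c=\operatorname{Cov}(t,\psi(t))$, and define $c'$ likewise. Cauchy's inequality gives $\operatorname{Var}\psi(t)\ge c^2$. Hence

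$$S\ge1+(K-1)c,\qquad S'\ge1+(K-1)c'.$$

Realize $t$ and $t'$ as nondecreasing functions of one uniform random variable. Any two such functions have nonnegative covariance. Put $Z=t-t'$, and write $\psi(t)-\psi(t')=\omega Z$ with $0\le\omega\le1$. Dropping the cross covariances gives

$$EZ^2\le2,\qquad U:=E\omega Z^2\le c+c'.$$

Let $W=E(1-\omega)Z^2$, so that $W\le2-U$. Let $D=E\omega Z$. Since $EZ=0$, we also have $D=-E(1-\omega)Z$. Cauchy's inequality gives

$$D^2\le U\,E\omega,\qquad D^2\le W(1-E\omega).$$

Thus $D^2(U+W)\le UW$, which implies $D^2\le U(2-U)/2$. Finally,

$$S+S'\ge(2-U)+KU\ge2\sqrt{KU(2-U)}\ge\sqrt{8K}\,|D|.$$

Since $E\phi(t)-E\phi(t')=(K-1)D$, the lemma follows. □

**Lemma 6** For every $\gamma>\gamma_*$ there is a $q$ such that $P\equiv_qP'$ implies $|m-m'|\le\gamma(s+s')$.

*Proof:* We first obtain a crude bound. If $P\equiv_1P'$, the common mean function has a zero $f\in[-1,1]$. Write $G(f)=w(f-\beta)$ with $w\in[1/K,1]$. Then $Ew(f-\beta)=0$, so

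$$|f-m|\,Ew=|Ew(\beta-m)|\le s.$$

The same holds for $P'$, and therefore $|m-m'|\le K(s+s')$.

Suppose the lemma is false. Then for every $q$ there are $P_q\equiv_qP_q'$ with $m_q-m_q'>\gamma(s_q+s_q')$. By the crude bound, $\sigma_q=s_q+s_q'$ is positive. Extend each $G$ to $\mathbb R$ with slope 1 outside $[-1,1]$, and replace it by $z\mapsto G(m_q'+\sigma_qz)/\sigma_q$. These affine operations preserve (2) and the matching of moments. We may therefore assume that

$$m_q'=0,\qquad s_q+s_q'=1,\qquad\gamma<m_q\le K.$$

Write $G=H-t$, where $H(0)=0$ and $t$ is a constant. The function $H$ belongs to the set $\mathcal H$ of functions on $\mathbb R$ that vanish at zero and have difference quotients in $[1/K,1]$. This set is compact and metrizable under locally uniform convergence. The zero $\beta=H^{-1}(t)$ is continuous in $(H,t)$, and $|t|\le|\beta|$. Under both laws, $Et^2\le E\beta^2\le K^2+1$.

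If $F$ is a polynomial in finitely many values of $H$ and $j\le2$, then $E[F(H)t^j]$ agrees under $P_q$ and $P_q'$ for large $q$. By the Stone–Weierstrass theorem and the second moment bound, the difference tends to zero for every continuous $F$ on $\mathcal H$.

Pass to a subsequence along which the two laws of $(H,t)$ converge weakly, to $P$ and $P'$. We may also assume that the finite measures $F\mapsto E[F(H)t^2]$ converge weakly. By the preceding paragraph, the two sequences of measures have a common limit $\Lambda$.

Both $t$ and $\beta$ are uniformly integrable. Hence $m_q\to m$ and $m_q'\to m'$, so that $m-m'\ge\gamma$. Also, $P$ and $P'$ have the same marginal $\pi$ of $H$ and the same conditional mean $\mu_H$ of $t$.

For continuous $F\ge0$, the portmanteau theorem gives $\int F\,d\Lambda\ge E_P[F(H)t^2]$, and likewise for $P'$. Write the density of the absolutely continuous part of $\Lambda$ with respect to $\pi$ as $\mu_H^2+v_H$. It follows that, for $\pi$-almost every $H$, the number $v_H$ is at least both conditional variances of $t$.

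Apply the portmanteau theorem again, now to the nonnegative continuous function $\beta^2-t^2$. This gives

$$\begin{aligned}
\liminf s_q^2&\ge\operatorname{Var}_P\beta+\Lambda(\mathcal H)-E_Pt^2\\
&\ge E_\pi\big[\operatorname{Var}_P(\beta\mid H)+v_H-\operatorname{Var}_P(t\mid H)\big].
\end{aligned}$$

Call the expression in brackets $S_H^2$. Define $S_H'^2$ in the same way from $P'$, so that $\liminf s_q'^2\ge E_\pi S_H'^2$. Apply Lemma 5 conditionally on $H$, with $\phi=H^{-1}$ and $v=v_H$, and integrate. We obtain

$$\gamma\le m-m'\le\gamma_*\Big(\sqrt{E_\pi S_H^2}+\sqrt{E_\pi S_H'^2}\Big)\le\gamma_*\liminf(s_q+s_q')=\gamma_*,$$

a contradiction. □

We now prove the theorems, beginning with Theorem 4 because Theorem 1 uses its lower bound.

**Proof of Theorem 4:** In Task 1, both $\ell_j$ and $T_q(\chi(a_j))$ alternate in sign when the nodes are listed in order. Extrapolating $T_q\circ\chi$ to zero therefore gives $\sum_j|\ell_j|=T$. Extrapolating monomials gives $\sum_j\ell_j=1$, and $\sum_j\ell_ja_j^l=0$ for $1\le l\le q$.

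Since $\beta^2=1/4$, a product of $l$ values of $G(z)=a(z-\beta)$ has the form $a^l(u+v\beta)$ for constants $u,v$. The law of $a$ is the same under $P$ and $P'$, and $Ea^l\beta=0$ under both for $1\le l\le q$. Hence $P\equiv_qP'$. Moreover,

$$m=-m'=\frac1{2T},\qquad s^2=s'^2=\frac{1-T^{-2}}4.$$

Let $\rho$ be achievable. Apply Lemma 1 with $j=1$ and $n$ fixed, and then let $\epsilon\to0$. This gives $\rho\ge1+m^2/s^2=T^2/(T^2-1)$.

For the upper bound, write $G_{\mathbf x}(z)=a(z-\beta)$. The polynomial $w(a)=1-T_q(\chi(a))/T$ vanishes at zero, so $w(a)=ap(a)$ with $\deg p=q-1$. On $[1/K,1]$ its values lie in $[1-1/T,\,1+1/T]$.

Both $a$ and $G_{\mathbf x}(\mu_t)$ are known linear combinations of $M(-1,\mathbf x)$, $M(0,\mathbf x)$ and $M(1,\mathbf x)$. Each therefore has a bounded unbiased estimate from one evaluation at a random point of $\{-1,0,1\}$. Products of $q-1$ independent estimates of $a$ give an unbiased estimate of $p(a)$. With one more evaluation we obtain a bounded $Y_t$ with conditional mean

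$$p(a)G_{\mathbf x}(\mu_t)=w(a)(\mu_t-\beta).$$

Lemma 3 applies with $\delta=0$ and $\kappa=(T+1)/(T-1)$. It gives the ratio $T^2/(T^2-1)$. □

**Proof of Theorem 1:** Theorem 4 with $q=1$ gives $\rho_1\ge(K+1)^2/(4K)=1+(K-1)^2/(4K)$.

For the upper bound, put $Y_t=-(r_t-\hat r_t)(z_t-\mu_t)/(b\sigma^2)$. Then $EY_t^2\le\Gamma^2$ with $\Gamma=1/(b\sigma)$. By Gaussian integration by parts, the conditional mean of $Y_t$ is $-E\,M'(z_t,\mathbf x_t)/b$. By B1, this is within $\sigma$ of $G_{\mathbf x_t}(\mu_t)$. By B2, $G_{\mathbf x_t}(\mu_t)=w_t(\mu_t-\beta(\mathbf x_t))$ with $w_t\in[1/K,1]$.

For $\sigma=n^{-1/4}$, the update of Lemma 3 is exactly (3). The lemma gives the stated ratio, with $\epsilon=2K(12+2)n^{-1/4}$. □

**Proof of Theorem 2:** By (5) and the assumption on $\rho$, the quantity

$$(E\varphi(t))^2-(\rho-1)\operatorname{Var}\varphi(t)$$

is positive under $\nu$. Since $|\varphi(t)|\le K|t|$, Lemma 2 gives constants $B$ and $c_0>0$, depending only on $K$ and $\rho$, such that this quantity is at least $c_0$ under every $\nu_L$.

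Put $j=\lceil1/\eta\rceil$, $L=qj\le2q/\eta$ and $h=1/(2KLB)$. Draw $t$ from $\nu_L$, and let $P$ and $P'$ be the laws of the functions $G_t$ and $G_{-t}$ in (4). These functions belong to $\mathcal G$, and their zeros lie in $[-\frac12,\frac12]$.

A product of at most $L$ values of $G_t$ is a polynomial in $t$ of degree at most $L$. The odd moments of $t$ vanish up to that order, so $P\equiv_LP'$. Since $\varphi$ is odd, $m'=-m$ and $s'=s$. Furthermore,

$$m^2-(\rho-1)s^2\ge c_0h^2\ge\frac{c_0}{16K^2B^2}\Big(\frac\eta q\Big)^2. \tag{8}$$

If $n\le k^{1-\eta}$, then $n^{j+1}/k^j\le k^{-\eta}$, which tends to zero. Suppose that (1) could be guaranteed for infinitely many $k$. Lemma 1 would then give $m^2\le(\rho-1)s^2+\epsilon$. For $\epsilon=c(\eta/q)^2$ with $c=c_0/(32K^2B^2)$, this contradicts (8).

The bound on $\rho_q$ follows because any fixed $n$ is at most $k^{1-\eta}$ for large $k$. □

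**Proof of Theorem 3:** For (a), apply Lemma 6 with $\gamma=\sqrt{\rho-1}$, and then Lemma 4 with $\delta=0$.

For (b), we use Jackson's theorem in $L^1$ [5] in the following form: there is a polynomial $p$ of degree at most $q$ with $\int_{-2}^2|p(u)-\operatorname{sgn}u|\,du\le C_0/q$, where $C_0$ is absolute. Every $G\in\mathcal G$ satisfies $\beta(G)=-\frac12\int_{-1}^1\operatorname{sgn}G(z)\,dz$. The substitution $u=G(z)$ and (2) give

$$\Big|\beta(G)+\frac12\int_{-1}^1p(G(z))\,dz\Big|\le\frac{C_0K}{2q}.$$

When $P\equiv_qP'$, the integral has the same expectation under both distributions. Hence $|m-m'|\le C_0K/q$. Apply Lemma 4 with $\gamma=0$, $\delta=C_0K/(2q)$ and $\epsilon=\delta^2$. □
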